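# A Reflection Proof of the Regret Bound for Dueling Bandit Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the $T^{3/4}$ regret bound of Yue and Joachims (2009), based on pairing each search direction with its mirror image. The published statement needs one correction: we show that it is false when exploratory points are projected onto an arbitrary convex set. Once those points are left in place, we obtain the bound for every horizon, with a smaller constant and weaker smoothness assumptions.

## 1. Introduction

A search engine can often tell which of two rankings its users prefer without being able to score either one. Dueling Bandit Gradient Descent (DBGD) learns from such feedback by challenging its current parameters with a random perturbation, and stepping toward the challenger whenever it wins. Why should so crude a rule have low regret?

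The established answer is Theorem 2 of Yue and Joachims (2009). Its proof smooths the comparison probabilities, identifies the mean update with a gradient through Stokes' theorem, and shows that the smoothed function is nearly convex.

We instead compare two challengers at a time. Reflecting a challenger gives a second, equally likely one, and the chord between them can be made parallel to the direction of the optimum. Concavity then bounds from below the advantage of the challenger nearer the optimum. No smoothing or vector calculus is needed.

The theorem cannot be proved exactly as printed. The published algorithm projects the challenger onto the feasible set, and in Section 5 we give an instance that meets every published hypothesis and violates the conclusion. We therefore prove the following.

- If challengers are not projected, the full bound holds with the published step sizes (Corollary 1).
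- For the algorithm exactly as published, the bound holds with an extra term counting the rounds spent near the boundary (Theorem 1). This term cannot be dropped (Theorem 2).

## 2. Related Work

The earlier analyses of this type of update that we know rest on the smoothing identity of Flaxman et al. (2005). They include those of Yue and Joachims (2009), Kumagai (2017) for strongly convex costs, and Chen et al. (2026) for gradient estimation. The shortest we know is that of Lu et al. (2026), who treat a variant with symmetric queries, a shrunken domain and changing losses. They apply the identity to the link composed with a loss difference, bound the bias using the link's second derivative, and then remove the smoothing. A single inequality along a chord replaces these three steps here.

We borrow the squared-distance potential from Zinkevich (2003) and the shrinking device of Section 4.3 from Flaxman et al. (2005). Reflection is a familiar symmetry argument; Saha et al. (2021) use it to find the mean of a sign-based gradient estimate. Our reflection is determined by the direction of the optimum rather than by a gradient.

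Oosterhuis and de Rijke (2019) showed that linear ranking models do not satisfy the hypotheses of the DBGD bound. In contrast, our counterexample satisfies them all.

## 3. The Dueling Bandits Problem

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal W\subseteq R\mathbb B$ be a compact convex set containing the origin. Duels may be played between points of a closed convex set $\mathcal D\supseteq\mathcal W$. The published setting is $\mathcal D=\mathcal W$. Independently of other duels, $w$ beats $w'$ with probability

$$P(w\succ w')=\sigma\big(v(w)-v(w')\big)=\tfrac12+\epsilon(w,w').$$

Let $w^*$ maximize $v$ over $\mathcal W$. An algorithm that plays $w_t$ against $w_t'$ in round $t$ has regret

$$\Delta_T=\sum_{t=1}^T\big(\epsilon(w^*,w_t)+\epsilon(w^*,w_t')\big).$$

### 3.1. Modeling Assumptions

The value function $v:\mathcal D\to\mathbb R$ is concave and $L_v$-Lipschitz. The link $\sigma:\mathbb R\to[0,1]$ is nondecreasing, differentiable and $L_\sigma$-Lipschitz. It satisfies $\sigma(x)+\sigma(-x)=1$ and is concave on $[0,\infty)$. We write $L=L_\sigma L_v$, which is a Lipschitz constant for $\epsilon$ in each argument.

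Yue and Joachims also require $v$ to be differentiable and strictly concave, $\sigma'$ to be $L_2$-Lipschitz, and $L_\sigma,L_v$ to be minimal. Our upper bounds use none of this.

## 4. Algorithm & Analysis

Algorithm 1 states DBGD, with $\mathbf P$ denoting Euclidean projection. When $\mathcal D=\mathcal W$ it is the published algorithm. When $\mathcal D\supseteq\mathcal W+\delta\mathbb B$, the projection in step 2 does nothing.

> **Algorithm 1** (DBGD). Given $\gamma,\delta>0$, start at $w_1=0$. For $t=1,\dots,T$:
>
> 1. Draw a uniformly random unit vector $u_t$.
> 2. Play $w_t'=\mathbf P_{\mathcal D}(w_t+\delta u_t)$ against $w_t$.
> 3. Let $X_t=1$ if $w_t'$ wins, and $X_t=0$ otherwise.
> 4. Set $w_{t+1}=\mathbf P_{\mathcal W}(w_t+\gamma X_tu_t)$.

The published theorem takes $\gamma=R/\sqrt T$ and

$$\delta=\delta_0:=\sqrt{\frac{2Rd}{13L}}\;T^{-1/4},$$

with $T$ large enough that $\delta_0L_vL_2<L_\sigma$. It asserts that

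$$\mathbf E[\Delta_T]\le 2\lambda_TT^{3/4}\sqrt{26RdL}=26\lambda_T\delta_0LT,\qquad \lambda_T=\frac{L_\sigma}{L_\sigma-\delta_0L_vL_2}\ge1.\tag{1}$$

**Analysis Approach.** We first show that the expected progress toward $w^*$ in a round controls the regret of that round. We then bound the total progress by a telescoping sum. To begin, we record how a gap in value passes through the link.

**Observation 1.** *Let $c,s,G\ge0$ and $\alpha,\beta\in[-c,c]$. If $\alpha-\beta\ge s(G-2c)$, then*

$$\sigma(\alpha)-\sigma(\beta)\ge s\big(\sigma(G)-\tfrac12-2cL_\sigma\big).$$

*Proof.* Since $\sigma'$ is even, the mean value theorem gives $\sigma(\alpha)-\sigma(\beta)=m(\alpha-\beta)$, where $m=\sigma'(\xi)\in[0,L_\sigma]$ for some $\xi\in[0,c]$. On $[0,\infty)$ the link lies below its tangent at $\xi$, so

$$\sigma(G)-m(G-2c)\le\sigma(\xi)+m(2c-\xi)\le\tfrac12+2cL_\sigma.$$

Combine this with $m(\alpha-\beta)\ge sm(G-2c)$. □

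### 4.1. Estimating Progress

Let $I(w)=0$ if $w+\delta\mathbb B\subseteq\mathcal D$, and $I(w)=1$ otherwise.

**Lemma 1.** *Fix $w\in\mathcal W$, and let $h=w^*-w$ and $p(u)=P\big(\mathbf P_{\mathcal D}(w+\delta u)\succ w\big)$. For a uniformly random unit vector $u$,*

$$\mathbf E[p(u)\,u\cdot h]\ge\frac\delta d\,A,\qquad\text{where } A=\epsilon(w^*,w)-2\delta L-4RL\,I(w).$$

*Proof.* The case $h=0$ is trivial. Otherwise let $\bar u$ be the mirror image of $u$ in the hyperplane $h^\perp$. The points $y=w+\delta u$ and $\bar y=w+\delta\bar u$ satisfy

$$y-\bar y=sh,\qquad s=\frac{2\delta\,(u\cdot h)}{\|h\|^2}.$$

We claim that

$$p(u)-p(\bar u)\ge sA\qquad\text{whenever } u\cdot h\ge0.\tag{2}$$

Suppose $I(w)=0$, and put $c=\delta L_v$. The point

$$q=\frac{\bar y+sw^*}{1+s}=\frac{y+sw}{1+s}$$

lies at distance $s\delta/(1+s)$ from $y$. Concavity and two uses of the Lipschitz bound give

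$$v(\bar y)+sv(w^*)\le(1+s)v(q)\le(1+s)v(y)+sc\le v(y)+s\big(v(w)+2c\big).$$

This is the hypothesis of Observation 1 with $\alpha=v(y)-v(w)$, $\beta=v(\bar y)-v(w)$ and $G=v(w^*)-v(w)$. Its conclusion is (2).

If $I(w)=1$, then $A\le-2RL$, because $\epsilon(w^*,w)\le L\|h\|\le2RL$. Projections do not increase distances, so $p(u)-p(\bar u)\ge-Ls\|h\|\ge sA$, and (2) holds again.

Multiplying (2) by $u\cdot h$ gives

$$p(u)\,u\cdot h+p(\bar u)\,\bar u\cdot h\ \ge\ 2\delta A\,\frac{(u\cdot h)^2}{\|h\|^2}.$$

Both sides are symmetric in $u$ and $\bar u$, so this holds for every $u$. Now take expectations, using that $\bar u$ is also uniform and that $\mathbf E[(u\cdot h)^2]=\|h\|^2/d$. □

### 4.2. Regret Bound for DBGD

Let $N=\sum_{t=1}^TI(w_t)$ count the rounds in which the challenger could be projected.

**Theorem 1.** *For every $T\ge1$ and $\delta>0$, DBGD with $\gamma=R/\sqrt T$ satisfies*

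$$\mathbf E[\Delta_T]\le\frac{2Rd\sqrt T}{\delta}+5\delta LT+8RL\,\mathbf E[N].$$

*Proof.* Projecting onto $\mathcal W$ cannot increase the distance to $w^*$, so

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\gamma X_t\,u_t\cdot(w^*-w_t)+\gamma^2.$$

Summing over $t$ and using $\|w_1-w^*\|\le R$,

$$\sum_{t=1}^TX_t\,u_t\cdot(w^*-w_t)\le\frac{R^2}{2\gamma}+\frac{\gamma T}2=R\sqrt T.$$

Take expectations and apply Lemma 1 conditionally on each $w_t$. This gives

$$\mathbf E\Big[\sum_{t=1}^T\epsilon(w^*,w_t)\Big]\le\frac{Rd\sqrt T}\delta+2\delta LT+4RL\,\mathbf E[N].$$

Finally, $\|w_t'-w_t\|\le\delta$ implies $\epsilon(w^*,w_t')\le\epsilon(w^*,w_t)+\delta L$. □

**Corollary 1.** *Let $\gamma=R/\sqrt T$ and $\delta=\delta_0$. If challengers are never projected, that is, if $\mathcal D\supseteq\mathcal W+\delta\mathbb B$, then for every $T\ge1$,*

$$\mathbf E[\Delta_T]\le\tfrac9{13}\cdot2T^{3/4}\sqrt{26RdL}.$$

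*For any $\mathcal D$, including $\mathcal D=\mathcal W$, the bound (1) holds with $1$ in place of $\lambda_T$ whenever $\mathbf E[N]\le\delta_0T/R$.*

*Proof.* Since $2Rd\sqrt T/\delta_0=13\delta_0LT$, Theorem 1 gives $18\delta_0LT+8RL\,\mathbf E[N]$. In the first case $N=0$. In the second, the total is at most $26\delta_0LT$. □

When $N=0$, the choice $\delta=\sqrt{2Rd/(5L)}\,T^{-1/4}$ in Theorem 1 gives $2T^{3/4}\sqrt{10RdL}$. Yue and Joachims state this bound in their Corollary 2 under an additional convexity assumption, which we do not need.

### 4.3. Practical Considerations

Leaving challengers in place requires the model to hold slightly beyond $\mathcal W$. If duels must stay inside $\mathcal W$, we can make room by shrinking the set of iterates.

**Corollary 2.** *Let $\mathcal D=\mathcal W\supseteq r\mathbb B$, $0<\delta\le r$ and $\gamma=R/\sqrt T$. If step 4 projects onto $\mathcal W'=(1-\delta/r)\mathcal W$, then the regret against the best point of $\mathcal W$ satisfies*

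$$\mathbf E[\Delta_T]\le\frac{2Rd\sqrt T}\delta+\Big(5+\frac{2R}r\Big)\delta LT.$$

*Proof.* Convexity gives $\mathcal W'+\delta\mathbb B\subseteq\mathcal W$, so Theorem 1 applies to $\mathcal W'$ with $N=0$. Since $(1-\delta/r)w^*\in\mathcal W'$, the best value on $\mathcal W'$ is at least $v(w^*)-L_vR\delta/r$. Changing the comparator to $w^*$ therefore adds at most $2LR\delta/r$ per round. □

For $\delta=\delta_0$ this implies (1) whenever $R\le4r$, and in particular when $\mathcal W=R\mathbb B$. The condition $\delta_0\le r$ loses nothing in that case, since otherwise every algorithm has $\Delta_T\le4RLT\le16\delta_0LT$.

## 5. A Counterexample

The last equality in the proof of Theorem 1 of Yue and Joachims (2009) differentiates a function of the projected challenger, but omits the derivative of the projection. We now show that this affects the conclusion as well as the proof.

### 5.1. Synthetic Value Function

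Fix an integer $k\ge1$, and put $\delta=\sqrt{8/13}/k$ and $\rho=\delta/4<1/4$. For $d\ge2$, take the horizon $T=k^4d^2$, the logistic link $\sigma(x)=1/(1+e^{-x})$, and

$$\mathcal D=\mathcal W=\big\{(a,z)\in\mathbb R\times\mathbb R^{d-1}:|a|+\|z\|/\rho\le1\big\},$$

$$v(w)=-\tfrac13\|w-w^*\|^2,\qquad w^*=(\tfrac12,0).$$

Thus $\mathcal W$ is a thin double cone, and $v$ is a strictly concave quadratic with an interior maximum.

Here $R=1$, and the least Lipschitz constants are $L_v=1$, $L_\sigma=1/4$ and $L_2=1/(6\sqrt3)<1/8$. The published step sizes are therefore $\delta_0=\delta$ and $\gamma=1/(k^2d)$. Since $\delta_0L_vL_2<L_\sigma/2$, the condition on $T$ holds and $\lambda_T<2$. So (1) asserts that

$$\mathbf E[\Delta_T]\le13\delta T\le11T/k.$$

### 5.2. Regret Lower Bound

In high dimension, nearly every challenger is projected onto the equator $\{(0,z):\|z\|=\rho\}$, where $v$ is constant. The outcome of a duel then says almost nothing about the direction drawn.

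**Theorem 2.** *For each $k$ and all sufficiently large $d$, the published algorithm has $\mathbf E[\Delta_T]\ge T/60$ on this instance. Hence (1) fails for $k>660$, and multiplying it by an absolute constant does not repair it.*

*Proof.* We first show that a point $(a,z)$ with $|a|\le\rho^2$ and $\|z\|\ge2\rho$ projects to $(0,\rho n)$, where $n=z/\|z\|$. Every $(a',z')\in\mathcal W$ has $n\cdot z'-\rho\le-\rho|a'|$, so

$$(a,\,z-\rho n)\cdot(a',\,z'-\rho n)=aa'+(\|z\|-\rho)(n\cdot z'-\rho)\le\rho^2|a'|-\rho^2|a'|=0.$$

This inequality characterizes the projection.

Write $w_t=(a_t,z_t)$ and $u_t=(b_t,\zeta_t)$, and let $\tau$ be the first round with $|a_t|>\rho^2/2$. If $t<\tau$ and $|b_t|\le\rho/8$, then $\|\zeta_t\|\ge3/4$, and

$$|a_t+\delta b_t|\le\rho^2,\qquad\|z_t+\delta\zeta_t\|\ge3\rho-\rho=2\rho.$$

The challenger then lies on the equator, and wins with a probability $\pi_t$ that depends only on $w_t$.

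Let $\mathbf E_t$ denote expectation given the history before round $t$. A coordinate of a uniform unit vector has mean $0$, second moment $1/d$ and fourth moment $3/(d(d+2))$. So on the event $t<\tau$,

$$\big|\mathbf E_t[X_tb_t]\big|=\big|\mathbf E_t[(X_t-\pi_t)b_t]\big|\le\mathbf E\big[|b_t|\,\mathbf 1\{|b_t|>\rho/8\}\big]\le(8/\rho)^3\,\mathbf E[b_t^4]\le\frac C{d^2},$$

where $C=3(8/\rho)^3$ does not depend on $d$.

Projection onto $\mathcal W$ never increases the magnitude of the first coordinate. Indeed, if $(a,z)$ projected to $(a',z')$ with $|a'|>|a|$, then $(a,z')$ would be a closer point of $\mathcal W$. Hence

$$a_{t+1}^2\le a_t^2+2\gamma a_tX_tb_t+\gamma^2b_t^2.$$

Sum over $t<\min(\tau,T)$ and take expectations. The event $t<\tau$ is determined before round $t$, while $a_1=0$ and $|a_t|\le1$. Therefore

$$\frac{\rho^4}4\,P(\tau\le T)\le\mathbf E\big[a^2_{\min(\tau,T)}\big]\le T\Big(\frac{2\gamma C}{d^2}+\frac{\gamma^2}d\Big)=\frac{2k^2C+1}d,$$

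and $P(\tau>T)\to1$ as $d\to\infty$.

When $\tau>T$, every round has $|a_t|\le1/32$, and so $v(w^*)-v(w_t)\ge\frac13(15/32)^2>0.07$. Then $\epsilon(w^*,w_t)\ge\sigma(0.07)-\frac12>0.017>1/60$. All terms of $\Delta_T$ are nonnegative, so the result follows. □

## 6. Conclusion

The regret bound for DBGD follows from one reflection, one inequality along a chord and one telescoping sum, provided that challengers are not projected. When they are projected, the published bound can fail by an arbitrarily large factor. Our counterexample lets the dimension grow with the horizon. We leave open whether the published algorithm has regret $O(T^{3/4})$ on each fixed instance, with a constant depending on that instance.
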